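\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{df}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newtheorem{as}[thm]{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Sc}{\mathcal S}
\newcommand{\K}{\mathcal K}
\newcommand{\bP}{\mathbf P}
\newcommand{\dd}{\mathfrak d}
\newcommand{\ud}{\,\mathrm d}
\newcommand{\1}{\mathbf 1}
\renewcommand{\Re}{\operatorname{Re}}

\title{Hyperbolic skeletons, AR models,\\ and power tails from additive noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the stationary tails of the autoregression $X_n=F(X_{n-1})+N_n$ in $\R^d$. The map $F$ is positively homogeneous, is $C^3$ and nonzero away from the origin, and acts hyperbolically on directions. Almost all of its orbits tend to zero, but some orbit grows exponentially. The innovations have a positive Lipschitz density.

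If this density decays fast enough, as a Gaussian one does, the stationary tail has exact order $t^{-\kappa}(\log t)^m$, where $\kappa$ and $m$ depend only on $F$. If $F$ is also non-arithmetic, the stationary law is multivariate regularly varying. Thus a Kesten-type theorem holds without random coefficients.

For regularly varying densities with tail index $\alpha$ we find exact asymptotics in all three regimes $\alpha<\kappa$, $\alpha=\kappa$ and $\alpha>\kappa$, the last two under non-arithmeticity.
\end{abstract}

\section{Introduction}

\subsection{The synopsis}

There are two classical sources of regular variation in Markovian time series. A contracting recursion inherits the tail of heavy-tailed innovations, as shown by Grincevi\v cius \cite{Gri} and Grey \cite{Grey}. Alternatively, random coefficients create a power tail from light-tailed input. This is the theorem of Kesten \cite{Kes} and Goldie \cite{Gol}; see \cite{GL,Mir,ABB} for matrix and nonlinear versions. The boundary between the two regimes was described on the line by Damek and Ko{\l}odziejek \cite{DK}.

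Dyszewski and Mika \cite{DM} formulate the first mechanism for general Markov chains. They obtain the stationary tail measure by propagating the tail measure of the innovations along the tail chain $(Z_n^x)$. Their hypotheses include a monotonicity property and the contractivity condition
\begin{equation}\label{eq:DM}
\sup_{|\theta|=1}\E|Z_1^\theta|^\alpha<1 .
\end{equation}
This leaves two questions. What is the true threshold for such a formula, and what happens beyond it?

We study these questions for the nonlinear autoregression
\begin{equation}\label{eq:AR}
X_n=F(X_{n-1})+N_n,\qquad F(tx)=tF(x)\quad(t\ge0),
\end{equation}
with i.i.d.\ innovations. Its tail chain is the deterministic \emph{skeleton} $Z_n^x=F^n(x)$. Ergodicity of such models is classically derived from stability of the skeleton \cite{CT}, and finer criteria for threshold models appear in \cite{CP,BC}. A homogeneous map can, however, send almost every point to zero and still be unstable \cite{Sim}. When an orbit grows exponentially, \eqref{eq:DM} fails for every $\alpha$ and every iterate of the chain, yet there are no random coefficients to which Kesten's theorem could apply.

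Related phenomena are known in dynamics. Herzog and Mattingly \cite{HM} showed that additive noise stabilizes certain explosive planar flows and produces power tails. There the instability is confined to finitely many directions. Power laws for a variable driven by an autonomous chaotic system appear in \cite{PG,Kel}, and Lalley \cite{Lal} proved renewal theorems for ergodic sums of symbolic systems. Kifer \cite{Kif} related small random perturbations to topological pressure. In \eqref{eq:AR} the direction is not autonomous. The noise moves it by an amount that depends on the radius, and the dynamics amplifies this error exponentially. We are not aware of earlier exact tail asymptotics for this situation when the directions move chaotically.

\subsection{The contributions and the plan of the article}

Let $F$ be $C^3$ and nonzero away from the origin, with a hyperbolic action on the unit sphere $\Sc$, and let $F^n(\theta)\to0$ for almost every $\theta$ (Assumption~\ref{as:F}). The hyperbolicity condition covers all structurally stable diffeomorphisms of $\Sc$, and in the plane it holds on an open dense set of skeletons. Let the innovations have a positive Lipschitz density. With $\mathrm d\theta$ the uniform probability on $\Sc$, put
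\begin{equation}\label{eq:k}
I_n(s)=\int_\Sc|F^n(\theta)|^s\ud\theta,\qquad k(s)=\lim_{n\to\infty}I_n(s)^{1/n},\qquad \kappa=\sup\{s>0:k(s)<1\}.
\end{equation}
The condition that replaces \eqref{eq:DM} is $k(\alpha)<1$: the supremum over directions becomes an average. If some orbit grows exponentially, then $0<\kappa<\infty$, and $\sum_nI_n(s)$ has a pole at $\kappa$, of order $m+1$ say. Our results for the stationary vector $X$ are the following.

\begin{itemize}
\item If the decreasing radial majorant of the noise density has a finite moment of order $\kappa$, then $\P[|X|>t]\asymp t^{-\kappa}(\log t)^m$. For non-arithmetic $F$, the vector $X$ is regularly varying and $\P[|X|>t]\sim c\,t^{-\kappa}(\log t)^m$ (Theorem~\ref{thm:light}).
\item If the noise has a regularly varying density with tail index $\alpha<\kappa$, then $X$ obeys the single big jump formula. If $\alpha=\kappa$ and $F$ is non-arithmetic, then $X$ is regularly varying with an explicit slowly varying factor (Theorem~\ref{thm:heavy}).
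\end{itemize}

For instance, with Gaussian noise in the plane, the skeleton
\begin{equation}\label{eq:ex}
F(re^{i\theta})=r\left(1+\tfrac12\cos\theta\right)e^{2i\theta}
\end{equation}
gives $\P[|X|>t]\sim c/t$ with a uniform spectral measure. Our smoothness hypothesis excludes threshold models.

Section~\ref{sec:F} treats the skeleton. It proves a shadowing lemma that controls volumes and builds a transfer operator from it. Section~\ref{sec:Q} proves a renewal theorem for the noisy chain. The main step is to switch the noise off after a finite time and to interpolate the resulting Mellin transforms. Section~\ref{sec:main} contains the main theorems.

\section{Hyperbolic skeletons}\label{sec:F}

\subsection{The setting}

Throughout, $d\ge2$. A random vector $X$ is \emph{regularly varying} with index $\alpha$ if $\P[|X|>t]$ varies regularly with index $-\alpha$ and the law of $X/|X|$ given $|X|>t$ has a weak limit, called the spectral measure. For $x\ne0$ write
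\[
T(x)=F(x)/|F(x)|,\qquad \lambda(x)=\log|F(x)|.
\]
The map $T$ is constant on rays, so its derivative satisfies $T'(x)x=0$. Positive constants $c,C$ may change from line to line and never depend on the length of a path.

\begin{as}\label{as:F}
The map $F\colon\R^d\to\R^d$ is positively homogeneous and has the following properties.
\begin{itemize}
\item[(i)] \textbf{Smoothness:} $F$ is $C^3$ and nonzero on $\R^d\setminus\{0\}$.
\item[(ii)] \textbf{Hyperbolicity:} There is $C$ such that for all $\theta\in\Sc$, $n\ge1$ and $u_1,\dots,u_n\in\R^d$, the equations
\[
v_j=T'(T^{j-1}\theta)v_{j-1}+u_j,\qquad 1\le j\le n,
\]
have a solution $v_0,\dots,v_n$ with $\max|v_j|\le C\max|u_j|$.
\item[(iii)] \textbf{Almost sure stability:} $F^n(\theta)\to0$ for almost every $\theta\in\Sc$.
\end{itemize}
\end{as}

This assumption is in force in the whole article. Since $T'$ annihilates radial vectors, it suffices to check (ii) for vectors tangent to $\Sc$.

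\begin{df}
If $\theta\in\Sc$ has least period $n$ under $T$, its \emph{multiplier} is $|F^n(\theta)|$. Two directions are \emph{chain equivalent} if, for every $\varepsilon>0$, each can be reached from the other by an $\varepsilon$-pseudo-orbit of $T$. We call $F$ \emph{non-arithmetic} if, for every periodic $\theta$ with multiplier greater than one, the logarithms of the multipliers of the periodic directions chain equivalent to $\theta$ generate a dense subgroup of $\R$.
\end{df}

\begin{example}
For an expanding circle map, (ii) follows by solving backwards from $v_n=0$. More generally, let the circle be the union of an expanding repeller and the basins of finitely many hyperbolic sinks. Set $v_j=0$ at the time when the orbit leaves a small neighbourhood of the repeller, or at $j=n$ if it does not, and solve in both directions. Such maps form an open dense set of $C^3$ circle maps \cite{KSS}.

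In any dimension, (ii) holds for structurally stable diffeomorphisms of $\Sc$ \cite[Theorem~1 and Lemma~8]{PT}. Take a $C^3$ one with a horseshoe among its basic sets. Choose $\lambda|_\Sc$ positive on the horseshoe, with two incommensurable periodic sums, and negative on the other basic sets. Almost every direction converges to an attractor \cite{BR}, so the resulting $F$ satisfies Assumption~\ref{as:F} and is non-arithmetic.
\end{example}

\subsection{Shadowing with control of volume}

Let $\Omega=\{x:1/2\le|x|\le2\}$. For a \emph{path} $y=(y_0,\dots,y_n)\in\Omega^{n+1}$ put
\[
\Delta_j(y)=y_j-T(y_{j-1}),\qquad S_j(y)=\sum_{i<j}\lambda(y_i).
\]
On sequences, $\|\cdot\|$ denotes the maximum norm. We call $y$ a \emph{$\delta$-path} if $\|\Delta(y)\|\le\delta$. Along the orbit $o(a)=(a,Ta,\dots,T^na)$ we have $F^j(a)=e^{S_j}T^ja$. Let $D=D(y)$ be the derivative of $\Delta$, so that $(Dv)_j=v_j-T'(y_{j-1})v_{j-1}$.

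\begin{lem}\label{lem:inv}
There are $\delta_1\in(0,1/2)$ and $\rho_0\in(0,1)$ such that, for every $\delta_1$-path, $DD^*$ is invertible and the blocks of its inverse satisfy $|(DD^*)^{-1}_{ij}|\le C\rho_0^{|i-j|}$.
\end{lem}

\begin{proof}
By duality, hyperbolicity gives $\|\xi\|_{\ell^1}\le C\|D^*\xi\|_{\ell^1}$ along orbits. Fix an even integer $L$. On a window of length $2L$, a $\delta_1$-path is within $C_L\delta_1$ of an orbit. Extend $\xi$ by zero and apply the inequality to $(1-|j-i|/L)_+\xi_j$. For every $i\in\mathbb Z$ we get
\[
\frac12\sum_{|j-i|\le L/2}|\xi_j|\le C\sum_{|j-i|\le L}|(D^*\xi)_j|+\Big(\frac CL+C_L\delta_1\Big)\sum_{|j-i|\le L}|\xi_j|.
\]
Take $\ell^2$ norms in $i$. The long window is covered by two short ones, so the last term is absorbed if $L$ is large and then $\delta_1$ is small. Hence $\|\xi\|_{\ell^2}\le C\|D^*\xi\|_{\ell^2}$, and $DD^*$ is a block tridiagonal matrix with spectrum in a fixed interval $[c,C]$. The series $(DD^*)^{-1}=C^{-1}\sum_l(I-DD^*/C)^l$ gives the decay, as usual for band matrices \cite{DMS}.
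\end{proof}

Fix $\rho\in(\rho_0,1)$ and let $R=D^*(DD^*)^{-1}$, a right inverse of $D$. A \emph{perturbation of size $\delta$} is a $C^2$ map $\zeta\colon\Omega^{n+1}\to(\R^d)^n$ such that $\zeta_j$ depends only on $y_0,\dots,y_{j-1}$, and such that $\zeta$ and its first two derivatives are bounded by $\delta$ with respect to the maximum norms. Let $y^\zeta(a)$ be the solution of $\Delta(y)=\zeta(y)$ with $y_0=a$. The next proof uses Moser's homotopy method \cite{Mos}.

\begin{lem}\label{lem:shadow}
There is $\delta_0\in(0,\delta_1)$ with the following property. For any perturbations $\zeta,\tilde\zeta$ of size $\delta\le\delta_0$ there is a diffeomorphism $\Phi$ of $\Omega$ such that
\[
\|y^{\tilde\zeta}(\Phi a)-y^\zeta(a)\|\le C\delta,\qquad |\log\det\Phi'(a)|\le Cn\delta .
\]
If $\zeta_j=\tilde\zeta_j$ for all $j\le i$, then also $|\Phi a-a|\le C\rho^i$.
\end{lem}

\begin{proof}
Put $\zeta^t=(1-t)\zeta+t\tilde\zeta$, and let $E_t$ be its derivative in $y$. By Lemma~\ref{lem:inv}, $R$ and its derivative are bounded in the maximum norms. For small $\delta_0$ the vector field
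\[
V_t=R(I-E_tR)^{-1}(\tilde\zeta-\zeta)
\]
is therefore defined on $\delta_1$-paths, and both $V_t$ and its derivative are bounded by $C\delta$. In particular $|\operatorname{div}V_t|\le Cn\delta$.

Since $(D-E_t)V_t=\tilde\zeta-\zeta$, the flow conserves $\Delta(y)-\zeta^t(y)$. It also conserves $|y_0|$, because $(D^*\xi)_0=-T'(y_0)^*\xi_1$ is orthogonal to $y_0$. Thus it exists for $0\le t\le1$ near the paths $y^\zeta(a)$, and it carries $y^\zeta(a)$ to a path $y^{\tilde\zeta}(\Phi a)$. The backward flow inverts $\Phi$.

The coordinates $(y_0,\Delta(y)-\zeta^t(y))$ have Jacobian one, by triangularity, and the flow fixes the second of them. Liouville's formula therefore gives
\begin{equation}\label{eq:Liou}
\log\det\Phi'(a)=\int_0^1\operatorname{div}V_t(y^t)\ud t,
\end{equation}
where $y^t$ is the flow line. This proves the first two bounds.

For the last bound use the norm $\max_j|v_j|\rho^{-(i-j)_+}$. In this norm $R$ is bounded, since $\rho>\rho_0$. The operator $E_t$ has norm at most $\delta$, since it is lower triangular and $\rho^{(i-j)_+}$ is nondecreasing in $j$. Hence $|(V_t)_0|\le C\rho^i$.
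\end{proof}

Call the $\delta_0$-paths \emph{words}, and their coordinates \emph{letters}. Given a word $y$, run the above flow with the constant perturbations $\zeta=\Delta(y)$ and $\tilde\zeta=0$. The field is $V(x)=-R(x)\Delta(y)$, and $\Delta(y^t)=(1-t)\Delta(y)$. The end point $z(y)=y^1$ is an orbit. Put
\[
\Sigma(y)=S_n(z(y)),\qquad \Psi_j(y)=\int_0^1\operatorname{tr}\frac{\partial V_j}{\partial x_j}(y^t)\ud t,\qquad \Psi=\sum_j\Psi_j .
\]
For one-letter words, $z(y)=y$ and $\Sigma=\Psi=0$. Let $b$ be a smooth probability density on $\R^d$ that is positive exactly on $\{|x|<\delta_0\}$. On words with $n+1$ letters define
\[
\bP_n(\mathrm dy)=e^{\Psi(y)}\prod_{j=1}^nb(\Delta_j(y))\ud y .
\]
By \eqref{eq:Liou}, the bijection $y\mapsto(z_0(y),\Delta(y))$ has Jacobian $e^{\Psi}$. Consequently,
\begin{equation}\label{eq:rep}
\text{the image of $\bP_n$ under $y\mapsto(z_0(y),\Delta(y))$ is }\mathrm{Leb}|_\Omega\otimes b^{\otimes n}.
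\end{equation}
This represents integrals over orbits exactly as integrals over words.

To compare two words $y,\tilde y$, index them by arbitrary intervals of integers. Let $\dd_i=|y_i-\tilde y_i|$ if $i$ belongs to both intervals, $\dd_i=2$ if it belongs to exactly one, and $\dd_i=0$ otherwise.

\begin{lem}\label{lem:local}
The functions $\Psi_j$ are uniformly bounded. For $j$ in both intervals and $0\le t\le1$,
\[
|y^t_j-\tilde y^t_j|+|\Psi_j(y)-\Psi_j(\tilde y)|\le C\sum_i\rho^{|i-j|}\dd_i .
\]
\end{lem}

\begin{proof}
Extend $D$ and $\Delta$ by zero, and $DD^*$ by the identity, outside their index sets. Both $V_j$ and $\partial V_j/\partial x_j$ are sums of a bounded number of products, applied to $\Delta(y)$ and evaluated at $j$. Each factor is either $(DD^*)^{-1}$ or a bounded band matrix whose entries are Lipschitz functions of neighbouring letters. This proves boundedness.

Fix $\rho_1\in(\rho_0,\rho)$, and let $\dd_i^t$ be the distances for the pair $y^t,\tilde y^t$. By Lemma~\ref{lem:inv} and the identity $A^{-1}-\tilde A^{-1}=A^{-1}(\tilde A-A)\tilde A^{-1}$, the values of $V_j$ and $\partial V_j/\partial x_j$ on the two flow lines differ by at most $C\sum_i\rho_1^{|i-j|}(\dd^t_i+\dd_i)$. Gronwall's inequality gives $\sum_i\rho^{|i-j|}\dd_i^t\le C\sum_i\rho^{|i-j|}\dd_i$, and both claims follow.
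\end{proof}

In particular,
\begin{equation}\label{eq:prefix}
S_i(z(y))=\Sigma(y_0,\dots,y_i)+O(1),\qquad 0\le i\le n .
\end{equation}

\subsection{A transfer operator}

Align words so that their last letters have index $0$, and put $\dd(y,\tilde y)=\sum_{i\le0}\rho^{|i|}\dd_i$. The completion $W$ of the set of words in this metric is compact. It consists of the finite and the left-infinite words. We write $y_*$ for the last letter of $y$, and $yv$ for concatenation. Let $\mathcal H$ be the space of $\frac12$-H\"older functions on $W$.

For a word with at least two letters, let $y^-$ be the word without its last letter, and set
\[
\varphi(y)=\Sigma(y)-\Sigma(y^-),\qquad\psi(y)=\Psi(y)-\Psi(y^-).
\]
Each is a sum over positions $j\le0$. By Lemma~\ref{lem:local}, the $j$th term is $O(\rho^{|j|})$, and it changes by $O(\rho^{-|j|}\dd(y,\tilde y))$ when $y$ is replaced by $\tilde y$. Summing the smaller of these bounds shows that $\varphi$ and $\psi$ are bounded and $\frac12$-H\"older, so they extend to infinite words. Define
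\[
\K_sf(y)=\int b(a-Ty_*)\,e^{s\varphi(ya)+\psi(ya)}f(ya)\ud a,\qquad s\in\mathbb C .
\]
This is an entire family of operators on $\mathcal H$, and
\begin{equation}\label{eq:step}
\int e^{s\Sigma}f\ud\bP_{n+1}=\int e^{s\Sigma}\,\K_sf\ud\bP_n .
\end{equation}

Let $\Sigma_y(v)$ and $\Psi_y(v)$ be the sums of $\varphi$ and $\psi$ over the words $yv_0\dots v_i$, $0\le i\le n$. Then
\begin{equation}\label{eq:iter}
\K_s^{n+1}f(y)=\int b(v_0-Ty_*)\,e^{s\Sigma_y(v)+\Psi_y(v)-\Psi(v)}f(yv)\,\bP_n(\mathrm dv).
\end{equation}
Appending a common letter multiplies $\dd$ by $\rho$. Therefore
\begin{equation}\label{eq:dist}
|\Sigma_y(v)-\Sigma(v)|\le C,\qquad|\Sigma_y(v)-\Sigma_{\tilde y}(v)|\le C\,\dd(y,\tilde y)^{1/2},
\end{equation}
and the same holds for $\Psi$.

\begin{lem}\label{lem:op}
The limit $k(s)$ in \eqref{eq:k} exists for $s\ge0$, and $I_n(s)\ge c\,k(s)^n$. Locally uniformly in $s,s'\ge0$,
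\begin{equation}\label{eq:sub}
\int_\Omega e^{s'S_i+s(S_n-S_i)}\big|_{o(a)}\ud a\le CI_i(s')I_{n-i}(s).
\end{equation}
If $\sigma=\Re s\ge0$, then $\|\K_s^nf\|_\infty\le CI_n(\sigma)\|f\|_\infty$. On $\mathcal H$, the operator $\K_s$ has spectral radius at most $k(\sigma)$ and essential spectral radius at most $\sqrt\rho\,k(\sigma)$.
\end{lem}

\begin{proof}
By \eqref{eq:rep}, $\int e^{\sigma\Sigma}\ud\bP_n\asymp I_n(\sigma)\asymp I_{n+1}(\sigma)$. The bound in the supremum norm now follows from \eqref{eq:iter} and \eqref{eq:dist}. By \eqref{eq:rep}--\eqref{eq:step}, the left side of \eqref{eq:sub} is at most $C\int e^{s'\Sigma}\K_s^{n-i}1\ud\bP_i$, which proves \eqref{eq:sub}. Thus $CI_n(s)$ is submultiplicative, and Fekete's lemma gives the first assertion.

Since $b$ is Lipschitz and $\dd(yv,\tilde yv)=\rho^{n+1}\dd(y,\tilde y)$, the same two displays yield
\[
\|\K_s^nf\|_{\mathcal H}\le CI_n(\sigma)\big(\rho^{n/2}\|f\|_{\mathcal H}+\|f\|_\infty\big).
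\]
The embedding $\mathcal H\subset C(W)$ is compact. By Hennion's theorem \cite{Hen}, the essential spectral radius is then at most the exponential growth rate of the coefficient of $\|f\|_{\mathcal H}$.
\end{proof}

\begin{lem}\label{lem:kappa}
We have $\kappa>0$ and $k<1$ on $(0,\kappa)$. If $\kappa<\infty$, then $k(\kappa)=1$. If $\limsup_n|F^n(\theta)|^{1/n}>1$ for some $\theta$, then $\kappa<\infty$.
\end{lem}

\begin{proof}
We first show that $\K_0^n1\ge c$ on $W$. By Lemma~\ref{lem:inv}, $|v_0-z_0(v)|\le C\sum_j\rho^j|\Delta_j(v)|$. This is below $\delta_0/4$ with $b^{\otimes n}$-probability bounded away from zero. Hence \eqref{eq:rep} gives $\bP_n(|v_0-\theta|<\delta_0/2)\ge c$ for all $\theta\in\Sc$, and the claim follows from \eqref{eq:iter}.

Let $p(t)=\sup_n\bP_n(\text{some prefix has }\Sigma>t)$. By \eqref{eq:rep} and \eqref{eq:prefix}, for large $t$ it lies between the Lebesgue measures of the sets $\{a\in\Omega:\sup_n\log|F^n(a)|>t\pm C\}$. So $p(t)\to0$ by almost sure stability. Let $A_i$ be the set of words with $i+1$ letters for which $\Sigma>t$, while $\Sigma\le t$ on all proper prefixes. The claim gives $\sum_i\bP_i(A_i)\le Cp(t)$. Cutting a word after such a prefix and using \eqref{eq:dist}, we get
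\[
p(t+t'+C)\le C\sum_i\bP_i(A_i)\,p(t')\le Cp(t)p(t'),\qquad t,t'>0 .
\]
Thus $p$ decays exponentially, and $\sup_n|F^n|^s$ is integrable for small $s>0$. By dominated convergence $I_n(s)\to0$, so $k(s)<1$ by Lemma~\ref{lem:op}. The first two assertions follow because $k$ is finite and log-convex with $k(0)=1$.

Finally, let $L\ge1$ be a Lipschitz constant of $F$. If $|F^n(\theta)|\ge e^{\gamma n}$ with $\gamma>0$, then $|F^n|\ge e^{\gamma n}/2$ within distance $L^{-n}/2$ of $\theta$. If this happens for infinitely many $n$, then $k(s)\ge e^{\gamma s}L^{1-d}$.
\end{proof}

For Lipschitz functions $g\ge0$ on $\Sc$ and $w\ge0$ on $\Omega$, put
\[
f_s(x)=|x|^sg(x/|x|),\qquad \Xi_w(s)=\sum_{n\ge0}\int_\Omega w(a)f_s(F^na)\ud a,\qquad 0<\Re s<\kappa .
\]
The norm $\|w\|_{\rm Lip}$ includes the supremum of $w$.

\begin{prop}\label{prop:Xi}
Let $\kappa<\infty$. There are $r\in(0,\kappa/8]$ and a locally finite subset $Z$ of the strip $\{0<\Re s<\kappa+2r\}$, contained in $\{\Re s\ge\kappa\}$, with the following properties.
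\begin{itemize}
\item[(i)] Every $\Xi_w$ extends meromorphically to the strip. For each closed disc $B$ in the strip there is a polynomial $p$, with zeros only in $Z$, such that $p\,\Xi_w$ is holomorphic and bounded by $C\|w\|_{\rm Lip}$ on $B$. Here $p$ and $C$ do not depend on $w$.
\item[(ii)] There is an integer $m\ge0$ such that
\begin{equation}\label{eq:m}
\sum_{n\ge0}I_n(s)\sim c\,(\kappa-s)^{-m-1},\qquad s\uparrow\kappa .
\end{equation}
Every $\Xi_w$ has a pole of order at most $m+1$ at $\kappa$, and the order is $m+1$ for $w=g=1$.
\item[(iii)] If $F$ is non-arithmetic, then $\kappa$ is the only point of $Z$ on the line $\Re s=\kappa$.
\end{itemize}
\end{prop}

\begin{proof}
(i) Choose $r$ with $\sqrt\rho\,k(\kappa+2r)<1$. By Lemma~\ref{lem:op}, $I-\K_s$ is Fredholm of index zero in the strip and invertible for $\Re s<\kappa$. By the analytic Fredholm theorem its inverse is meromorphic. Let $Z$ be its set of poles.

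Telescoping over prefixes, write $w(z_0(y))=\sum_{i\le n}w_i(y_0,\dots,y_i)$. Lemma~\ref{lem:local} gives $|w_i|\le C\rho^i\|w\|_{\rm Lip}$. It also shows that $\tilde f_s(y)=f_s(z(y)_*)$ defines an entire family in $\mathcal H$. By \eqref{eq:rep} and \eqref{eq:step},
\[
\Xi_w(s)=\sum_{i\ge0}\int w_i\,e^{s\Sigma}\,(I-\K_s)^{-1}\tilde f_s\ud\bP_i .
\]
Since $\sum_i\rho^iI_i(\Re s)$ converges in the strip, (i) follows.

(ii) For $w=g=1$, the function $\Xi_w$ is $\sum_nI_n(s)$ times an entire function that is positive on the real axis. It has a pole at $\kappa$ because $I_n(\kappa)\ge c$. For real $s<\kappa$ it dominates every other $\Xi_w$ up to a constant.

(iii) We adapt the convexity argument of \cite{Lal,PP} to an operator that need not be irreducible. Let $\kappa+i\tau\in Z$. Then $\K_{\kappa+i\tau}f=f$ for some nonzero $f\in\mathcal H$. Put $u=|f|$ and $\K=\K_\kappa$, so that $\K^nu$ is nondecreasing in $n$. Write $a\rightsquigarrow a'$ if $|a'-Ta|<\delta_0$.

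The set $O=\{y:\lim_n\K^nu(y)>0\}$ is open. If $y_*=\tilde y_*$, then \eqref{eq:iter} and \eqref{eq:dist} give
\[
\K^nu(y)\le C\K^nu(\tilde y)+C\rho^{n/2}I_n(\kappa).
\]
Hence $O=\{y:y_*\in A\}$ for a relatively open set $A\subset\Omega$. Moreover, $a\rightsquigarrow a'\in A$ implies $a\in A$.

The positive operator $\K_O=\K(\1_O\,\cdot)$ acts on $C(W)$. It satisfies $\K_O^nu=\K^nu\ge u$, so its spectral radius is one. For a positive operator on $C(W)$, the adjoint has a positive eigenvector at the spectral radius \cite{KR}. So there is a probability $\mu$ with $\mu\K_O=\mu$, and $\mu(O)=1$. Since $\mu(\K^nu-u)=0$, we have $\K^nu=u>0$ on $Y=O\cap\operatorname{supp}\mu$. If $y\in Y$ and $y_*\rightsquigarrow a\in A$, then $ya\in Y$, and equality in the triangle inequality gives
\begin{equation}\label{eq:phase}
f(y)/u(y)=e^{i\tau\varphi(ya)}f(ya)/u(ya).
\end{equation}

The kernel $u^{-1}\K(u\,\cdot)$ defines a Markov chain on $Y$ with stationary law proportional to $u\mu$. Let it start at a stationary word $y$ and append the letters $a_1,a_2,\dots$. The conditional expectation of $\exp(-\frac\kappa2\Sigma_y(a_1\dots a_n))$ is $\K^n_{\kappa/2}u(y)/u(y)$, which is summable in $n$. Hence $\Sigma(a_1\dots a_n)\to\infty$ almost surely. By Poincar\'e recurrence, $a_n$ returns arbitrarily close to $y_*$, so $a_n\rightsquigarrow a_1$ infinitely often. We obtain a cycle $\gamma=a_1\dots a_n$ for $\rightsquigarrow$ that lies in $A$, can be appended to a word of $Y$, and has $\Sigma(\gamma)$ as large as we wish.

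Apply the flow $y\mapsto y^t$ to longer and longer two-sided repetitions of $\gamma$. By Lemma~\ref{lem:local}, the limit is a continuous family of $n$-periodic sequences $\gamma^t$. They are cycles for $\rightsquigarrow$, since the residuals $\Delta_j$ are multiplied by $1-t$. The last one, $\gamma^1$, is a periodic orbit on which $\lambda$ sums to $\Sigma(\gamma)+O(1)$ over $n$ steps. So we may assume that its multiplier exceeds one. Nearby cycles can be reached from each other. By connectedness of $[0,1]$, so can $\gamma$ and $\gamma^1$.

Thus every periodic orbit chain equivalent to $\gamma^1$ lies in $A$ and can be reached from a word of $Y$. Appending more and more periods shows that its left-infinite word belongs to $Y$. On orbits $z(y)=y$, so $\varphi(ya)=\lambda(y_*)$. By \eqref{eq:phase} over one period, $\tau$ times the logarithm of the multiplier lies in $2\pi\mathbb Z$. Non-arithmeticity forces $\tau=0$.
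\end{proof}

\section{The chain between large shocks}\label{sec:Q}

\subsection{A decomposition of the stationary law}

The following assumption is in force from now on.

\begin{as}\label{as:N}
The innovations are i.i.d.\ copies of a vector $N$ with a positive Lipschitz density $q$. With $q^*(t)=\sup_{|x|\ge t}q(x)$ for $t\in\R$, the condition
\begin{equation}\tag{$M_s$}
\int_{\R^d}|x|^sq^*(|x|)\ud x<\infty
\end{equation}
holds for some $s>0$.
\end{as}

Fix a smooth function $\chi\colon[0,\infty)\to[0,1]$ equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. For $\delta\in(0,1/2)$, keep the part of the transition kernel $P$ in which the noise is small relative to the state:
\[
Q(x,\mathrm dx')=\1_{\{|F(x)|\ge1\}}\,\chi\Big(\frac{|x'-F(x)|}{\delta|F(x)|}\Big)\,q(x'-F(x))\ud x' .
\]
Where the cutoff is active, either $|F(x)|<1$ or $|x'-F(x)|\ge\delta|F(x)|/2$. Hence, for every $x$,
\begin{equation}\label{eq:source}
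(P-Q)(x,\mathrm dx')\le\bar\beta(x')\ud x',\qquad\bar\beta(x')=q^*(\delta|x'|/3-1).
\end{equation}

Start the chain at $X_0=e^\ell a$ with $a\in\Omega$, and switch the noise off after time $K\in\{0,1,\dots,\infty\}$. Then $X_j=e^{\ell_j}y_j$, where
\[
y_0=a,\qquad\ell_j=\ell+S_j(y),\qquad\Delta_j(y)=e^{-\ell_j}N_j\1_{\{j\le K\}} .
\]
Indeed, $e^{\ell_j}=|F(X_{j-1})|$ for $j\ge1$. Put $\chi_j=\1_{\{\ell_j\ge0\}}\chi(|\Delta_j|/\delta)$ for $j\le K$, and $\chi_j=1$ for $j>K$. For $K=\infty$, the weight $\chi_1\cdots\chi_n$ turns $P^n$ into $Q^n$.

\begin{lem}\label{lem:crude}
Let $\bar s,\varepsilon>0$. For all small $\delta$ there is $C$ such that
\[
\int_\Omega\E\big[e^{s'S_i+s(S_n-S_i)}\chi_1\cdots\chi_n;\ |N_i|\ge t\big]\ud a\le Ce^{\varepsilon n}I_i(s')I_{n-i}(s)\int_{|u|\ge t/2}q^*(|u|/2)\ud u
\]
for all $\ell$, $K$, $1\le i\le n$, $t\ge0$ and $s,s'\in[0,\bar s]$.
\end{lem}

\begin{proof}
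The relative size of the noise depends on the whole past through $\ell_j$. We shorten this memory by rounding. Let $\tilde q(u)=\sup_{|v|\le\vartheta}e^{dv}q(e^vu)$. By continuity and domination we can fix $\vartheta\in(0,\log2)$ with $\int\tilde q\le e^{\varepsilon/3}$. Note that $\tilde q(u)\le2^dq^*(|u|/2)$.

Round $\ell_0,\ell_L,\ell_{2L},\dots$ down to multiples of $\vartheta$, obtaining $\hat\ell_0,\hat\ell_L,\dots$. On $\delta$-paths there are at most $(CL/\vartheta)^{n/L}$ outcomes. Fix $L$ so that this number is at most $e^{\varepsilon n/3}$. Given an outcome, put
\[
\hat\ell_j(y)=\hat\ell_{lL}+S_j(y)-S_{lL}(y),\qquad lL\le j<(l+1)L .
\]
On the paths with this outcome, the density of $(y_j)_{1\le j\le K\wedge n}$ satisfies
\[
\prod_je^{d\ell_j}q(e^{\ell_j}\Delta_j)\le\prod_je^{d\hat\ell_j}\tilde q(e^{\hat\ell_j}\Delta_j).
\]
The triangular substitution $u_j=e^{\hat\ell_j}\Delta_j$ turns the right side into the measure $\prod_j\tilde q(u_j)\ud u_j$.

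For fixed $u$, the path is $y^\zeta(a)$ with $\zeta_j(y)=u_je^{-\hat\ell_j(y)}\1_{\{j\le K\}}$. If it is a $\delta$-path for some $a$, then $\zeta$ is a perturbation of size $C_L\delta$, because $\hat\ell_j$ involves at most $L$ letters. Apply Lemma~\ref{lem:shadow} with $\tilde\zeta=0$, and then \eqref{eq:sub}. The integral over $a$ is at most $Ce^{C_L\delta n}I_i(s')I_{n-i}(s)$, and we take $C_L\delta\le\varepsilon/3$. It remains to integrate in $u$. If $i\le K$, then $|N_i|\ge t$ implies $|u_i|\ge t/2$. If $i>K$, then $N_i$ is independent of the path.
\end{proof}

\begin{lem}\label{lem:pi}
The chain \eqref{eq:AR} has a unique stationary law $\pi$. For all small $\delta$,
\[
\pi=\sum_{n\ge0}\beta Q^n,
\]
where $\beta=\pi(P-Q)$ has a positive Lipschitz density $\beta(x)\le\bar\beta(x)$.
\end{lem}

\begin{proof}
For every nonnegative $f$,
\begin{equation}\label{eq:shell}
\int f(x)\ud x=\frac1{\log4}\int_\R\int_\Omega e^{d\ell}f(e^\ell a)\ud a\ud\ell .
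\end{equation}
For $a\in\Omega$ we have $e^{d\ell}\bar\beta(e^\ell a)\le\gamma(\ell):=e^{d\ell}q^*(\delta e^\ell/6-1)$, and $(M_s)$ gives $\int e^{s\ell}\gamma(\ell)\ud\ell<\infty$. Choose such an $s<\kappa$. By Lemma~\ref{lem:crude}, the measure $\bar\pi=\sum_n\bar\beta Q^n$ integrates $|x|^s$ if $\delta$ is small.

Start the chain at $0$ and decompose at the last step taken with $P-Q$. Since $Q(0,\cdot)=0$, \eqref{eq:source} gives $P^n(0,\cdot)\le\bar\pi$ for $n\ge1$. These laws are therefore tight. As $P$ is Feller, a limit point of their averages is a stationary law $\pi$, and $\pi\le\bar\pi$ off the origin. Since $q>0$, all stationary laws are equivalent to Lebesgue measure, so $\pi$ is unique.

Now $\pi=\sum_{j<n}\beta Q^j+\pi Q^n$. The measures $\pi Q^n$ decrease and their $s$th moments tend to zero, which proves the formula. The density of $(P-Q)(x,\cdot)$ is Lipschitz uniformly in $x$, and it is positive when $|F(x)|<1$.
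\end{proof}

\subsection{A renewal theorem}

In this subsection $\kappa<\infty$ and $(M_{\kappa/2})$ holds. For Lipschitz $w,g\ge0$ define
\[
M^K_\ell(s)=\sum_{n\ge0}\int_\Omega w(a)\,\E\big[e^{sS_n}f_s(y_n)\chi_1\cdots\chi_n\big]\ud a .
\]
Thus $M_\ell^0=\Xi_w$, while $M_\ell:=M_\ell^\infty$ is a Mellin transform of $\sum_nQ^n$. For finite $K$, the function $M^K_\ell$ continues across $\Re s=\kappa$, but our bound for it grows exponentially in $K$. To the left of that line, $M_\ell^K$ converges at an exponential rate which does not deteriorate near the line. The three circles theorem carries the convergence slightly across it.

\begin{prop}\label{prop:Mellin}
There is $\eta>0$ such that the following holds for all small $\delta$. The series $M_\ell(s)$ converges for $\kappa/2\le\Re s<\kappa$. It extends meromorphically to $\{\kappa/2<\Re s<\kappa+\eta\}$, with poles only in $Z$ and a pole of order at most $m+1$ at $\kappa$. On compact subsets of this strip disjoint from $Z$, it is bounded uniformly in $\ell\in\R$ and converges uniformly to $\Xi_w$ as $\ell\to\infty$.
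\end{prop}

\begin{proof}
If $\ell<-\max_\Omega|\lambda|$, only the term $n=0$ of $M_\ell$ survives. So we may assume that $\ell$ is bounded below. Put
\[
s_0=\kappa/2,\qquad c_0=\min\{\kappa/4,-\tfrac12\log k(s_0)\},\qquad c_1=c_0/(4\kappa).
\]
For $\tau\in\R$ and $\eta\in(0,r)$, let $B_1\subset B_2\subset B_3$ be the closed discs with centre $\kappa-r+i\tau$ and radii $r-\eta$, $r+\eta$ and $2r$. Let $p$ be the polynomial that Proposition~\ref{prop:Xi} gives for $B_3$.

We will fix $\eta$ in Step~4. Given $\eta$, choose $\varepsilon$ with $e^\varepsilon k(s_0)<e^{-c_0}$ and $e^\varepsilon k(\kappa-\eta)<1$, and take $\delta$ as in Lemma~\ref{lem:crude} with $\bar s=\kappa$. By H\"older's inequality, $e^{\varepsilon n}I_n(\sigma)$ decays exponentially, uniformly for $s_0\le\sigma\le\kappa-\eta$. In particular all $M^K_\ell$ are uniformly bounded on $B_1$. Below, the numbered constants and $J$ depend only on $F$. The constant $C$ may also depend on $q,w,g,\tau,\eta,\delta$, but not on $\ell$, $K$ or $h$.

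\medskip\noindent\emph{Step 1: a bound on $B_3$.}
Let $1\le j\le K$. Given the past, the density of $y_j$ multiplied by $\chi_j$ is
\[
\tilde w_j(a)=\1_{\{\ell_j\ge0\}}e^{d\ell_j}q\big(e^{\ell_j}(a-Ty_{j-1})\big)\,\chi\big(|a-Ty_{j-1}|/\delta\big).
\]
It is supported in $\Omega$, and $\|\tilde w_j\|_{\rm Lip}\le Ce^{C_1j}$ if $j\ge\ell$. Put also $\tilde w_0=w$. For $1\le K<\infty$, the terms $n<K$ of $M^K_\ell$ are entire. The remaining terms sum to
\begin{equation}\label{eq:mix}
\int_\Omega w(a)\,\E\big[e^{sS_K}\chi_1\cdots\chi_{K-1}\,\Xi_{\tilde w_K}(s)\big]\ud a .
\end{equation}
By Proposition~\ref{prop:Xi}, $M^K_\ell$ has a pole of order at most $m+1$ at $\kappa$, the function $pM_\ell^K$ is holomorphic in $B_3$, and
\begin{equation}\label{eq:outer}
\sup_{B_3}|pM^K_\ell|\le Ce^{C_2K},\qquad K\ge\max(\ell,1).
\end{equation}

\noindent\emph{Step 2: removing large perturbations.}
Let $h\ge\max(\ell,1)$ be an integer. Let $j_0=h$; if $h=\lceil\ell\rceil$, we also allow $j_0=0$. In this step and the next we find an integer $J\ge2$ and $c_2>0$ such that
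\begin{equation}\label{eq:inner}
\sup_{B_1}|M_\ell-M_\ell^{Jj_0}|\le Ce^{-c_2h}.
\end{equation}
We may assume that $h$ is large. Let $s\in B_1$ and $\sigma=\Re s$, so that $\sigma-s_0\ge\kappa/4$. The terms with $n\le Jj_0$ are the same in the two series. Those with $n>h^2$ contribute $O(e^{-h})$. In the remaining terms of both series insert the factors
\[
\chi_j'=\chi\big((1+|N_j|)e^{c_1h-\ell_j}\big),\qquad j_0<j\le n .
\]
If $\chi'_j<1$, then $\ell_j\le2c_1h$ or $1+|N_j|\ge e^{c_1h}/2$.

In the first case $e^{\sigma S_j}\le Ce^{2c_1\kappa h-c_0\ell}e^{s_0S_j}$. By Lemma~\ref{lem:crude}, such paths contribute in total at most
\[
C\sum_{j>j_0}e^{2c_1\kappa h-c_0(\ell+j)}\le Ce^{-c_0h/2},
\]
since $\ell+j_0\ge h-C$. By the same lemma and $(M_{s_0})$, the second case contributes at most $Ce^{-c_1s_0h}$. So the insertion is harmless. Moreover, $\chi'_j>0$ implies $\chi_j=1$.

\medskip\noindent\emph{Step 3: comparison by shadowing.}
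Fix $n$ with $Jj_0<n\le h^2$. Condition on the path before time $j_0$ and on all $N_j$ with $j>j_0$. This fixes $\ell_{j_0}$, and the later $\ell_j$ become functions of $y=(y_{j_0},\dots,y_n)$. Define
\[
\zeta_j(y)=N_je^{-\ell_j}\chi\big(\tfrac12|N_j|e^{c_1h-\ell_j}\big),\qquad\tilde\zeta_j=\zeta_j\1_{\{j\le Jj_0\}},
\]
\[
G(y)=e^{s(\ell_n-\ell_{j_0})}f_s(y_n)\prod_j\chi'_j,\qquad\bar G(y)=e^{\sigma(\ell_n-\ell_{j_0})}\1_{\{\text{all }\chi_j'>0\}} .
\]
The cutoff in $\zeta_j$ equals one when $\chi'_j>0$. Apart from the common factor $e^{sS_{j_0}}\prod_{1\le j<j_0}\chi_j$, the two terms to be compared are therefore
\[
\int_\Omega\tilde w_{j_0}(a)G(y^\zeta(a))\ud a\qquad\text{and}\qquad\int_\Omega\tilde w_{j_0}(a)G(y^{\tilde\zeta}(a))\ud a .
\]

As a function of $\ell_j$, the vector $\zeta_j$ and its first two derivatives are $O(e^{-c_1h})$, uniformly in $N_j$. The first two derivatives of $\ell_j$ in $y$ are $O(n)$. So $\zeta$ and $\tilde\zeta$ have size $Ch^4e^{-c_1h}$. Take $\Phi$ from Lemma~\ref{lem:shadow} and substitute $a\mapsto\Phi a$ in the second integral. The Jacobian is $1+O(h^6e^{-c_1h})$. Since $v\mapsto\chi(e^v)$ is Lipschitz, matched paths $y,\tilde y$ satisfy
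\[
|G(y)-G(\tilde y)|\le Ch^8e^{-c_1h}\big(\bar G(y)+\bar G(\tilde y)\big).
\]
The two integrals thus differ by at most
\[
C\int_\Omega\Big(h^8e^{-c_1h}\,\tilde w_{j_0}(a)+\|\tilde w_{j_0}\circ\Phi-\tilde w_{j_0}\|_\infty\Big)\Big(\bar G(y^\zeta(a))+\bar G(y^{\tilde\zeta}(a))\Big)\ud a .
\]

Restore the common factor, take expectations and sum over $n$. By Lemma~\ref{lem:crude}, the first summand contributes $O(h^8e^{-c_1h})$. For the second, the same lemma started at time $j_0$ shows that the integrals of $\bar G$ have bounded total expectation. If $j_0=0$, then $\|w\circ\Phi-w\|_\infty\le Ch^4e^{-c_1h}$. If $j_0=h$, the perturbations agree for the first $(J-1)h$ steps, and the last part of Lemma~\ref{lem:shadow} gives
\[
e^{\sigma S_h}\|\tilde w_h\circ\Phi-\tilde w_h\|_\infty\le Ce^{C_3h}\rho^{(J-1)h}.
\]
Choosing $J$ with $e^{C_3}\rho^{J-1}\le e^{-1}$ proves \eqref{eq:inner}.

\medskip\noindent\emph{Step 4: interpolation.}
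Let $h_0=\max(\lceil\ell\rceil,1)$. On $B_1$,
\[
p\,(M_\ell-\Xi_w)=p\,(M_\ell^{Jh_0}-M_\ell^0)+\sum_{h>h_0}p\,\big(M_\ell^{Jh}-M_\ell^{J(h-1)}\big).
\]
By \eqref{eq:inner} and \eqref{eq:outer}, the term with index $h\ge h_0$ is $O(e^{-c_2h})$ on $B_1$ and $O(e^{C_2Jh})$ on $B_3$. By Hadamard's three circles theorem, on $B_2$ it is at most
\[
C\exp\big(-(1-\vartheta)c_2h+\vartheta C_2Jh\big),\qquad\vartheta=\log\frac{r+\eta}{r-\eta}\Big/\log\frac{2r}{r-\eta}.
\]
The constants $c_2,C_2,J$ do not depend on $\eta$, $\delta$ or $\tau$. We can therefore fix one $\eta$ for which this bound is $O(e^{-c_2h/2})$ for every $\tau$. Then $p\,(M_\ell-\Xi_w)$ extends holomorphically to the interior of $B_2$, where it is $O(e^{-c_2h_0/2})$. The bound on the order of the pole passes to the limit.

Take $\tau=0$. The extension has no singularity on the real segment $[\kappa-\eta,\kappa)$. The Mellin transform of a positive measure is singular at a finite end point of its interval of convergence (Landau's theorem), so the series converges for $s_0\le\Re s<\kappa$. The extensions for different $\tau$ agree with it, and with each other, by the identity theorem.
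\end{proof}

We now pass from transforms to tails by a version of the Wiener--Ikehara argument. Put
\[
U_\ell(w,g;L)=\sum_{n\ge0}\int_\Omega w(a)\int_{|x|>e^{\ell+L}}g(x/|x|)\,Q^n(e^\ell a,\mathrm dx)\ud a .
\]

\begin{prop}\label{prop:ren}
For all small $\delta$ the following statements hold.
\begin{itemize}
\item[(i)] $e^{\kappa L}U_\ell(1,1;L)\le C(1+L_+)^m$ for all $\ell,L\in\R$.
\item[(ii)] $\liminf_{L\to\infty}L^{-m}e^{\kappa L}U_\ell(1,1;L)>0$ for all large $\ell$.
\item[(iii)] Let $F$ be non-arithmetic and let $w,g\ge0$ be Lipschitz. Then $L^{-m}e^{\kappa L}U_\ell(w,g;L)$ has a limit $\Gamma_\ell(w,g)$ as $L\to\infty$, and a limit $\Gamma_\infty(w,g)$ as $\min(\ell,L)\to\infty$. Moreover, $\Gamma_\infty(1,1)>0$.
\end{itemize}
\end{prop}

\begin{proof}
Write $M_\ell(\kappa-z)=\int_\R e^{-zu}\Lambda_\ell(\mathrm du)$ for $0<\Re z<\kappa/2$, where $u=\log|x|-\ell$ and $\Lambda_\ell$ is a positive measure. Then
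\begin{equation}\label{eq:U}
e^{\kappa L}U_\ell(w,g;L)=\int_{u>L}e^{-\kappa(u-L)}\Lambda_\ell(\mathrm du).
\end{equation}
The principal part of $M_\ell(\kappa-z)$ at $z=0$ is $\int_0^\infty e^{-zu}p_\ell(u)\ud u$ for a polynomial $p_\ell$ of degree at most $m$. By Proposition~\ref{prop:Mellin} its coefficients are bounded in $\ell$. The coefficient $b_\ell$ of $u^m$ converges, as $\ell\to\infty$, to the corresponding coefficient $b_\infty$ for $\Xi_w$. For $w=g=1$ we have $b_\infty>0$.

Choose $\tau_0>0$ such that $\kappa+i\tau\notin Z$ for $0<|\tau|\le\tau_0$. The regular part $A_\ell(z)$ of $M_\ell(\kappa-z)$ is holomorphic and bounded, uniformly in $\ell$, near $[-i\tau_0,i\tau_0]$. Let $\omega(u)=\int e^{-i\tau u}\check\omega(\tau)\ud\tau$ be nonnegative, with $\check\omega$ smooth and supported in $[-\tau_0,\tau_0]$. For small $x>0$, Fubini's theorem gives
\[
\int\omega(u-L)e^{-xu}\big(\Lambda_\ell(\mathrm du)-\1_{\{u>0\}}p_\ell(u)\ud u\big)=\int\check\omega(\tau)e^{i\tau L}A_\ell(x+i\tau)\ud\tau .
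\]
Let $x\downarrow0$, using monotone convergence on each half-line, and integrate by parts on the right. Uniformly in $\ell$,
\begin{equation}\label{eq:smooth}
\int\omega(u-L)\Lambda_\ell(\mathrm du)=\int_0^\infty\omega(u-L)p_\ell(u)\ud u+O\Big(\frac1{1+|L|}\Big).
\end{equation}
Taking $\omega$ positive on $[0,1]$ gives $\Lambda_\ell[L,L+1]\le C(1+L_+)^m$. With \eqref{eq:U} this proves (i).

Let $\Lambda$ be a vague limit point of $L^{-m}\Lambda_\ell(L+\cdot)$ as $L\to\infty$, with $\ell$ either fixed or tending to infinity. Put $b_*=b_\ell$ or $b_*=b_\infty$ accordingly. The preceding bound shows that $\Lambda$ gives mass at most $C$ to unit intervals. It also lets us pass to the limit against rapidly decreasing functions. By \eqref{eq:smooth},
\[
\int\omega(u-v)\Lambda(\mathrm du)=b_*\int\omega,\qquad v\in\R .
\]
If $b_*>0$, a large $v$ shows that $\Lambda(0,\infty)>0$. This proves (ii). If $F$ is non-arithmetic, $\tau_0$ is arbitrary. Letting $\omega$ run through an approximate identity, we find that $\Lambda$ is $b_*$ times Lebesgue measure. Now \eqref{eq:U} gives (iii), with limit $b_*/\kappa$.
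\end{proof}

\section{Regular variation of the stationary law}\label{sec:main}

Let $X$ have the stationary law. By Lemma~\ref{lem:pi} and \eqref{eq:shell},
\begin{equation}\label{eq:final}
\E\big[g(X/|X|);\,|X|>e^L\big]=\int_\R U_\ell(w_\ell,g;L-\ell)\ud\ell,\qquad w_\ell(a)=\frac{e^{d\ell}\beta(e^\ell a)}{\log4}.
\end{equation}
Each $w_\ell$ is positive and Lipschitz on $\Omega$, and $w_\ell\le\gamma(\ell)$.

\subsection{The light-tailed case}

\begin{thm}\label{thm:light}
Suppose that Assumptions~\ref{as:F} and~\ref{as:N} hold and that $\kappa<\infty$, as is the case when some orbit of $F$ grows exponentially. Let $m$ be given by \eqref{eq:m}, and assume $(M_\kappa)$. Then
\[
\P[|X|>t]\asymp t^{-\kappa}(\log t)^m,\qquad t\to\infty .
\]
If $F$ is also non-arithmetic, then $X$ is regularly varying with index $\kappa$, and for some $c\in(0,\infty)$,
\[
\P[|X|>t]\sim c\,t^{-\kappa}(\log t)^m .
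\]
\end{thm}

\begin{proof}
Multiply \eqref{eq:final} by $L^{-m}e^{\kappa L}$, where $L\ge1$. By Proposition~\ref{prop:ren}(i), the integrand is at most $C(1+\ell_-)^me^{\kappa\ell}\gamma(\ell)$, which is integrable by $(M_\kappa)$. This gives the upper bound. The lower bound follows from Fatou's lemma and Proposition~\ref{prop:ren}(ii), since $\min_\Omega w_\ell>0$.

In the non-arithmetic case, dominated convergence gives, for every Lipschitz $g\ge0$,
\[
L^{-m}e^{\kappa L}\,\E\big[g(X/|X|);\,|X|>e^L\big]\longrightarrow\int_\R e^{\kappa\ell}\,\Gamma_\ell(w_\ell,g)\ud\ell .
\]
For $g=1$ the limit is positive, by the lower bound. Since $\Sc$ is compact, the conditional law of $X/|X|$ converges weakly.
\end{proof}

\begin{example}\label{ex:circle}
Let $d=2$, let $T$ be expanding, and let the hypotheses of Theorem~\ref{thm:light} hold with $F$ non-arithmetic. Consider
\[
\mathcal L_sv(\theta)=\sum_{Tu=\theta}|F(u)|^s|T'(u)|^{-1}v(u).
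\]
By Ruelle's theorem \cite{PP}, for real $s$ this operator has a simple leading eigenvalue $k(s)$, a positive eigenfunction $v_s$, and a spectral gap on Lipschitz functions. We have $\Xi_w(s)=\sum_n\int g\,\mathcal L_s^nw^{(s)}\ud\theta$, where $w^{(s)}(\theta)=2\pi\int_{1/2}^2t^{s+1}w(t\theta)\ud t$. Since $k'(\kappa)>0$, it follows that $m=0$ and that the residue at $\kappa$, as a functional of $g$, is a multiple of $\int gv_\kappa\ud\theta$. This property passes to $M_\ell$ through \eqref{eq:mix} and Step~4 above. So the spectral measure of $X$ has density proportional to $v_\kappa$, whatever the noise.

For the map \eqref{eq:ex}, almost sure stability follows from the ergodic theorem, because $\int\log(1+\frac12\cos\theta)\ud\theta<0$. Here $\mathcal L_11=1$, so $\kappa=1$ and $v_\kappa=1$. All directions are chain equivalent. The orbits $\{0\}$ and $\{2\pi/3,4\pi/3\}$ have multipliers $3/2$ and $9/16$, whose logarithms are incommensurable. With nondegenerate Gaussian noise, therefore, $\P[|X|>t]\sim c/t$ and the spectral measure is uniform.
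\end{example}

\subsection{The heavy-tailed case}

\begin{as}\label{as:RV}
The function $H(t)=\P[|N|>t]$ varies regularly with index $-\alpha<0$, and
\[
t^dq(tx)/H(t)\to q_\infty(x)>0,\qquad t\to\infty,
\]
locally uniformly in $x\ne0$. We write $\nu(\mathrm dx)=q_\infty(x)\ud x$.
\end{as}

Multivariate Student laws satisfy this assumption. It implies $q^*(t)\le Ct^{-d}H(t)$ for large $t$, and hence $\gamma(\ell)\le CH(e^\ell)$. So $(M_s)$ holds whenever $\E|N|^s<\infty$. In particular, Theorem~\ref{thm:light} covers $\alpha>\kappa$.

\begin{thm}\label{thm:heavy}
Suppose that Assumptions~\ref{as:F}, \ref{as:N} and~\ref{as:RV} hold.
\begin{itemize}
\item[(i)] If $\alpha<\kappa\le\infty$, then $X$ is regularly varying with index $\alpha$. For every bounded continuous $f$ vanishing near the origin,
\[
\frac{\E f(X/t)}{H(t)}\longrightarrow\sum_{n\ge0}\int f(F^nx)\,\nu(\mathrm dx).
\]
\item[(ii)] If $\alpha=\kappa$ and $F$ is non-arithmetic, then $X$ is regularly varying with index $\kappa$, and for some $c\in(0,\infty)$,
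\[
\P[|X|>t]\sim c\,t^{-\kappa}\int_1^t\big(\log(t/u)\big)^mu^{\kappa-1}H(u)\ud u .
\]
\end{itemize}
\end{thm}

\begin{proof}
For fixed $x'$, the density of $(P-Q)(x',\cdot)$ equals $q(\cdot-F(x'))$ far from the origin. By \eqref{eq:source} and dominated convergence,
\begin{equation}\label{eq:beta}
t^d\beta(tx)/H(t)\to q_\infty(x)\quad\text{locally uniformly in }x\ne0 .
\end{equation}

(i) Choose $0<s_1<\alpha<s_2<\kappa$. For small $\delta$, Lemma~\ref{lem:crude}, Markov's inequality and Karamata's theorem give $\vartheta<1$ such that
\begin{equation}\label{eq:dom}
\beta Q^n(|x|>t)\le C\vartheta^n\int_\R\min_{i=1,2}(e^\ell/t)^{s_i}\,H(e^\ell)\ud\ell\le C\vartheta^nH(t),\qquad t\ge1 .
\end{equation}
For fixed $n$, the functions $x\mapsto\int f(x'/t)\,Q^n(tx,\mathrm dx')$ are uniformly bounded and vanish on a common neighbourhood of zero. They converge to $f\circ F^n$ locally uniformly off the origin. By \eqref{eq:beta}, and \eqref{eq:dom} for $n=0$,
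\[
\frac1{H(t)}\int f(x/t)\,\beta Q^n(\mathrm dx)\to\int f\circ F^n\ud\nu .
\]
The bound \eqref{eq:dom} allows us to sum over $n$.

(ii) Put $h(\ell)=e^{\kappa\ell}H(e^\ell)$ and $V(L)=\int_0^L(L-\ell)^mh(\ell)\ud\ell$. If $\int_0^\infty h<\infty$, then $(M_\kappa)$ holds and $V(L)\sim cL^m$, so Theorem~\ref{thm:light} applies. Otherwise $L^m=o(V(L))$. Also $h(L)=o(V(L))$, because $h(L-u)/h(L)\to1$ locally uniformly in $u$.

Multiply \eqref{eq:final} by $e^{\kappa L}$ and fix a large $A$. By Proposition~\ref{prop:ren}(i), the range $\ell<A$ contributes $O(L^m)$. By Lemma~\ref{lem:crude} with exponent $\kappa/2$,
\[
U_\ell(w_\ell,g;L-\ell)\le CH(e^\ell)e^{\kappa(\ell-L)/2},
\]
so the range $\ell>L-A$ contributes $O(h(L))$.

By \eqref{eq:beta}, $w_\ell/H(e^\ell)$ converges uniformly on $\Omega$ to $w_\infty=q_\infty/\log4$. Proposition~\ref{prop:ren}(i) lets us approximate $w_\infty$ uniformly by Lipschitz functions and extend $\Gamma_\infty$ to it. For $A\le\ell\le L-A$, Proposition~\ref{prop:ren}(iii) then gives
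\[
e^{\kappa L}U_\ell(w_\ell,g;L-\ell)=(L-\ell)^mh(\ell)\big(\Gamma_\infty(w_\infty,g)+o(1)\big),
\]
uniformly as $A\to\infty$. Hence
\[
\frac{e^{\kappa L}}{V(L)}\,\E\big[g(X/|X|);\,|X|>e^L\big]\to\Gamma_\infty(w_\infty,g).
\]
For $g=1$ the limit is positive. Finally, $V(L+u)/V(L)\to1$ for each $u$, since $\int_0^Lh$ has this property and $V$ is a multiple of its $m$-fold integral. This proves regular variation.
\end{proof}

We close by showing that the hypotheses on the density cannot be replaced by hypotheses on $|N|$ alone.

\begin{example}
Take the map \eqref{eq:ex}, for which $\kappa=1$. Let $N$ have independent Student coordinates with $\alpha$ degrees of freedom, where $1<\alpha<\log_23$. Then Assumption~\ref{as:N} holds, $N$ is regularly varying with index $\alpha>\kappa$, and $\E|N|^\kappa<\infty$. However, large shocks now point along the axes, and the positive real axis is a fixed ray with multiplier $3/2$.

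With probability at least $c2^{-\alpha n}$, the stationary state $X_0$ lies in $[2^n,2^{n+1}]\times[-1,1]$. Independently, and with positive probability, $|N_j|\le(5/4)^j$ for all $j\ge1$. On these events and for large $n$, induction gives $|X_j|\ge2^n(4/3)^j$ and $|\arg X_j|\le C2^{j-n}$ for as long as the earlier angles are at most $1/2$. This covers all $j\le n-C'$. The relative errors in the growth factor $3/2$ have a bounded sum, so $|X_j|\ge c2^n(3/2)^j$ in this range. By stationarity, $\P[|X|>c3^n]\ge c2^{-\alpha n}$. Thus, for large $t$,
\[
\P[|X|>t]\ge c\,t^{-\alpha/\log_23},\qquad\text{where }\ \frac{\alpha}{\log_23}<\min(\alpha,\kappa).
\]
\end{example}

\end{document}
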